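# A Short Proof of the Optimal Allocation for Stepped Wedge Designs with Clusters of Unequal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the clusters in a stepped wedge design differ in size, the precision of the treatment estimator can be approximated by a function of the proportions of individuals and of clusters on each sequence. Matthews derived this approximation and found its optimum for a given disposition of the clusters. This paper gives a shorter proof of the whole result, including the case where the clusters are placed asymmetrically. A linear ramp is subtracted from the treatment indicator, after which the approximation is a constant minus a squared length, and the Cauchy–Schwarz inequality gives the optimum. No Lagrange multiplier is used and no linear system is solved. The argument also shows that the optimum is a unique global maximum, and it covers closed-cohort designs.

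*Key words:* Cauchy–Schwarz inequality; Closed-cohort design; Cluster randomized trial; Optimal design; Stepped wedge design.

## 1 Introduction

In a stepped wedge design (SWD), clusters move from a standard treatment, A, to a new treatment, B, at staggered times. The classic form has $S\ge2$ sequences and $T=S+1$ periods, and a cluster on sequence $\ell$ receives B in the last $\ell$ periods. The design problem is to share the clusters among the sequences so that the treatment effect, $\theta$, is estimated as precisely as possible, usually under the model of Hussey and Hughes (2007).

For clusters of equal size the best proportions were found by Lawrie et al. (2015), and by Li et al. (2018) for closed cohorts. Girling and Hemming (2016) showed that in an optimal layout a straight line separates the treated cells from the rest. With fixed cluster effects, Xiong et al. (2024) found that the proportion treated should grow linearly with time. Watson et al. (2023) review the area.

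Clusters of arbitrary sizes were treated by Matthews (2020), whose equations are cited here as M(1), M(2), …, using the numbering of the arXiv version. He obtained an exact expression for the precision, M(2), and an approximation to it, M(4). His main result gives the allocation of individuals which maximizes the approximation, M(7), and the maximum, M(9), together with the signs of its coefficients. The derivation uses a Lagrangian, a table of nine matrix–vector products and the solution of two linear systems. Two further inequalities are then needed to show that asymmetry reduces the maximum. I know of no other proof for arbitrary sizes.

The purpose of this paper is to replace those calculations with one observation. The period effects absorb any vector subtracted from all the treatment sequences, and a suitable ramp makes the approximate *unadjusted* information independent of how the individuals are allocated. It then remains only to minimize the loss due to adjusting for periods.

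The ingredients have precedents. The ramp is suggested by the linear solutions cited above. Comparing adjusted with unadjusted information is a standard device in design (see Kunert, 1983). Making all sequences contribute equally is the idea behind equivalence theorems (Kiefer and Wolfowitz, 1960), one of which is applied to staircase designs by Pain and Singh (2026). Those authors also mention related work on SWDs with unequal clusters, which I have not seen. The contribution here is to combine these ideas in an identity from which Matthews' result can be read off.

Section 2 sets out the variance and its approximation, and Section 3 states the optimality results. Two illustrations follow in Section 4, closed cohorts are covered in Section 5 and the proofs are compared in Section 6. The Appendices contain complete proofs, which use no result from the papers above.

## 2 The variance of $\hat\theta$

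### 2.1 Exact form in terms of sequence allocations

Suppose there are $C$ clusters and that cluster $i$ supplies $N_i$ new individuals in each period. The response of individual $k$ in period $j$ is modelled as

$$Y_{ijk}=\eta_j+X_{ij}\theta+\alpha_i+\epsilon_{ijk}.\tag{1}$$

The $\eta_j$ are fixed period effects and $X_{ij}$ indicates treatment B. The $\alpha_i$ and $\epsilon_{ijk}$ are independent, with zero means and variances $\tau^2\ge0$ and $\sigma_e^2>0$. The $T$ period means for cluster $i$ have dispersion matrix $V_i=\tau^2J+N_i^{-1}\sigma_e^2I$, where $J=\mathbf 1\mathbf 1^\top$ and $\mathbf 1$ is the vector of $T$ ones. The estimator $\hat\theta$ is obtained from these means by generalized least squares.

Put $N=\sum N_i$ and

$$p_i=\frac{N_i}{N},\qquad w_i=\frac{N_i\tau^2}{\sigma_e^2+TN_i\tau^2},\qquad q_i=p_iw_i,\qquad W=\sum_i q_i ,$$

so that $0\le W<1/T$. Let $P$, $Q$ and $K$ be the $S$-vectors whose $\ell$th elements are the totals of $p_i$, $q_i$ and $1/C$ over the clusters on sequence $\ell$. Thus $P$ holds the proportions of individuals and $K$ the proportions of clusters. Define

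$$z_\ell=\ell-\tfrac12T,\qquad y_\ell=z_\ell^2,\qquad \Xi_{\ell\ell'}=\tfrac12|\ell-\ell'|,\qquad m=z^\top P .$$

It is shown in Appendix A that the scaled precision $N^{-1}\sigma_e^2\operatorname{var}(\hat\theta)^{-1}$, read as zero if $\theta$ is not estimable, equals

$$\mathcal I(P,Q)=P^\top\Xi P-y^\top Q-\frac{T(z^\top Q)^2+Wm^2-2m\,z^\top Q}{1-WT}.\tag{2}$$

This is M(2).

### 2.2 The regression approximation

Let $c$ be the least squares slope of $q_i$ on $p_i$, with $c=W$ if all the sizes are equal, and put $d=c-W$. In Matthews' notation $c=W\beta$ and $d=-W(1-\beta)$. The fitted values are $cp_i-d/C$, so

$$Q=cP-dK+R,\tag{3}$$

where $R$ holds the sequence totals of the residuals.

Matthews' approximation discards $R$, so it is $\mathscr V(P,K)=\mathcal I(P,cP-dK)$. With $a=y^\top K$ and $b=z^\top K$, substitution in (2) gives

$$\mathscr V(P,K)=P^\top\Xi P-c\,y^\top P+da+\frac{(2c-W-c^2T)m^2-2d(1-cT)bm-Td^2b^2}{1-WT}.\tag{4}$$

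This is M(4), where the coefficients of $m^2$, $bm$ and $b^2$ are called $\gamma W$, $h_1$ and $-h_2$.

Appendix A also shows that

$$W\le c<1/T,\tag{5}$$

and that $c>W$, i.e. $\beta>1$, whenever $\tau^2>0$ and the sizes are not all equal.

## 3 Optimal designs

All the results of this section are cases of one inequality, in which $c$ may be any real number and $d=c-W$. Let $1_S$ be the vector of $S$ ones, $e=(1,0,\dots,0,1)^\top$ and $f=(1,0,\dots,0,-1)^\top$, and put

$$\begin{aligned}
P_0&=c1_S+\tfrac12(1-cS)e,\\
\mathscr V_0&=\tfrac1{12}(S-1)\{3-3(S-1)c+S(S-2)c^2\},\\
\kappa&=d+\tfrac12(1-cT)\{1-c(S-1)\}.
\end{aligned}\tag{6}$$

Let $P$ and $Q$ be any real vectors whose elements sum to $1$ and $W$ respectively, and write $L=cP-Q$. Appendix B shows that $\kappa>0$ and

$$\mathcal I(P,Q)\le\mathscr V_0+y^\top L-\frac{(z^\top L)^2}{\kappa},\tag{7}$$

with equality if and only if

$$P=P_0+\frac{(1-cT)\,z^\top L}{2\kappa}f.\tag{8}$$

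### 3.1 Designs with a given disposition of clusters

Take $c$ to be the regression slope and $Q=cP-dK$. Then $L=dK$, which does not involve $P$, and (7) and (8) give the main result.

**Theorem** (Matthews, 2020). *For fixed $K$, the function $\mathscr V(P,K)$ has a unique maximum over the real vectors $P$ whose elements sum to 1. It occurs at*

$$P_{\rm opt}=c1_S+\tfrac12(1-cS)e+\frac{(1-cT)\,db}{2\kappa}f,\tag{9}$$

*and its value is*

$$\mathscr V_{\rm opt}=\mathscr V_0+da-\frac{d^2}{\kappa}b^2.\tag{10}$$

*If $\tau^2>0$ and the cluster sizes are not all equal, then the coefficients $d$ and $d^2/\kappa$ are both positive.*

Each inner sequence should therefore receive a proportion $c=W\beta$ of the individuals. If $b=0$, as in a cluster-balanced design, the outer sequences share the rest equally.

Equations (9) and (10) are M(7) and M(9) with the constants simplified. To translate between them, expand (6) to obtain

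$$2\kappa=(1-WT)\{1-\gamma W(S-1)\},\qquad 2\kappa T=(S-1)(1-cT)^2+2(1-WT).$$

By the first identity, the coefficient of $f$ in (9) is $-h_1b/[2\{1-\gamma W(S-1)\}]$, as in M(7). By both, the coefficient of $-b^2$ in M(9) is

$$h_3=h_2-\frac{h_1^2(S-1)}{4\{1-\gamma W(S-1)\}}=\frac{d^2\{2\kappa T-(S-1)(1-cT)^2\}}{2\kappa(1-WT)}=\frac{d^2}{\kappa}.$$

This translation plays no part in the proof.

The vector $P_{\rm opt}$ has no negative element when $|b|\le1$. Indeed (5) gives $0\le d<\kappa$, so the coefficient of $f$ is then at most $\frac12(1-cT)$ in absolute value, while the outer elements of $P_0$ equal $\frac12(1-cT)+\frac32c$.

### 3.2 Designs with $P=K$

Here $\mathscr V(P,P)=\mathcal I(P,WP)$. Applying (7) and (8) with $c=W$, so that $L=0$, shows that the unique maximum is at $W1_S+\frac12(1-WS)e$. With clusters of equal size $Q=WP$ holds exactly, and the allocation of Lawrie et al. (2015) is recovered.

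### 3.3 Unrestricted allocations

If $K$ may vary, the signs in (10) give Matthews' guidance. The maximum is raised by bringing $b$ towards zero, and by increasing $a$, that is, by placing more clusters on the outer sequences. How far this can be done while keeping $P$ near (9) depends on the sizes available.

The residuals need not be discarded. For the true $Q$, equation (3) gives $L=dK-R$, so every allocation satisfies

$$N^{-1}\sigma_e^2\operatorname{var}(\hat\theta)^{-1}\le\mathscr V_0+da-y^\top R-\frac{(db-z^\top R)^2}{\kappa}.\tag{11}$$

## 4 Some numerical illustrations

Both examples are taken from Matthews (2020). The first has $T=5$, $\sigma_e^2/\tau^2=50$, four clusters of size 20 and four of size 10. Then $c=\frac16$, $d=\frac2{45}$, $\mathscr V_0=\frac{31}{72}$ and $P_0=(\frac13,\frac16,\frac16,\frac13)^\top$. His two allocations have $P=P_0$ and $b=0$, with $a=\frac54$ and $a=\frac74$. Equation (10) gives $0.486$ and $0.508$, the values he reports.

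The second is a trial of renal replacement therapy with $T=4$, $\sigma_e^2/\tau^2=9$ and sizes 6, 6, 6, 4, 4, 2. Here $c=0.2162$, $d=0.0452$, $\kappa=0.0836$ and $\mathscr V_0=0.3072$. For the asymmetric disposition $K=\frac16(3,1,2)^\top$, equation (9) gives $P_{\rm opt}=(0.386,0.216,0.398)^\top$, again as he reports. Equation (10) gives $\mathscr V_{\rm opt}=0.344$, against $0.343$ for the best allocation of whole clusters.

## 5 Closed-cohort SWDs

If the same individuals are observed throughout, (1) acquires an individual random effect with variance $\omega^2$. This replaces $N_i\tau^2$ by $N_i\tau^2+\omega^2$ in $N_iV_i$, and hence in $w_i$.

The proofs use only three facts about the model:

- $V_i^{-1}=N_i\sigma_e^{-2}(I-w_iJ)$, with $0\le w_i<1/T$;
- $w_i$ increases with $N_i$, strictly if $\tau^2>0$;
- $N_i(1-Tw_i)$ increases strictly with $N_i$.

All three still hold, as now $1-Tw_i=\sigma_e^2/(\sigma_e^2+T\omega^2+TN_i\tau^2)$. Every result in Sections 2 and 3, including (5), is therefore valid for closed cohorts.

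## 6 Discussion

The original derivation inverts the matrix of the quadratic form in (4) on two vectors and then studies the signs of the resulting constants. That matrix does not appear here. Identity (A-4) below writes the criterion as $\mathscr V_0+da$ minus a squared length, and for $b=0$ this already proves (9) and (10), since the length vanishes only at $P=P_0$.

For $b\ne0$ a single linear constraint bounds the length away from zero. The constant $\kappa$ is itself a squared length, so the separate proofs that $1-\gamma W(S-1)>0$ and $h_3>0$ are not needed. The original calculation solves the first-order conditions, whereas an inequality also establishes that the solution is the global maximum.

The scope of the theorem is unchanged. It concerns $\mathscr V$ and treats $P$ as continuous, so a particular set of clusters may not attain (9). The smallness of $R$ in practice is an empirical finding of Matthews (2020), and nothing proved here depends on it.

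## Appendix A: the variance and the regression slope

### Subtracting a vector from every sequence

Number the periods backwards, so that the treatment indicator of sequence $\ell$ is the $T$-vector $x_\ell$ consisting of $\ell$ ones followed by zeros. Multiplication by $V_i$ confirms that $V_i^{-1}=N\sigma_e^{-2}(p_iI-q_iJ)$. Put

$$M_\ell=P_\ell I-Q_\ell J,\qquad M=\sum_\ell M_\ell=I-WJ.$$

The matrix $M$ is positive definite, because its eigenvalues are $1$ and $1-WT$.

For a $T$-vector $g$, consider

$$\sum_\ell(x_\ell-g)^\top M_\ell(x_\ell-g)-u^\top M^{-1}u,\qquad u=\sum_\ell M_\ell(x_\ell-g).\tag{A-1}$$

When $g=0$ this is $N^{-1}\sigma_e^2\operatorname{var}(\hat\theta)^{-1}$, by the usual formula for the inverse of a partitioned information matrix. It does not depend on $g$, since the sum and $u^\top M^{-1}u$ each differ from their values at $g=0$ by $g^\top Mg-2g^\top\sum M_\ell x_\ell$. This invariance, and the evaluation which follows, hold for all real $P$ and $Q$ with sums $1$ and $W$.

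Write $\bar x=\sum P_\ell x_\ell$, so that $\mathbf 1^\top\bar x=m+T/2$. If $\mathbf 1^\top g=T/2$, then $\mathbf 1^\top(x_\ell-g)=z_\ell$, and (A-1) becomes

$$\sum_\ell P_\ell\|x_\ell-g\|^2-y^\top Q-u^\top M^{-1}u,\qquad u=\bar x-g-(z^\top Q)\mathbf 1.\tag{A-2}$$

### Proof of (2)

Take $g=\bar x-(m/T)\mathbf 1$. As $\|x_\ell-x_{\ell'}\|^2=|\ell-\ell'|$,

$$\sum_\ell P_\ell\|x_\ell-\bar x\|^2=\tfrac12\sum_{\ell,\ell'}P_\ell P_{\ell'}\|x_\ell-x_{\ell'}\|^2=P^\top\Xi P.$$

Also $u=(m/T-z^\top Q)\mathbf 1$ and $M\mathbf 1=(1-WT)\mathbf 1$. Hence (A-2) is

$$P^\top\Xi P+\frac{m^2}{T}-y^\top Q-\frac{(m-Tz^\top Q)^2}{T(1-WT)},$$

which is (2). By the invariance, (A-2) equals $\mathcal I(P,Q)$ for every $g$ with $\mathbf 1^\top g=T/2$.

### Proof of (5)

If the sizes are equal then $c=W<1/T$. Otherwise let $s=\sum_{i<h}(p_i-p_h)^2=C\sum p_i^2-1>0$. The slope satisfies

$$cs=\sum_{i<h}(p_i-p_h)(q_i-q_h)=C\sum p_iq_i-W.$$

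Therefore

$$\begin{aligned}
(c-W)s&=C\Big(\sum p_iq_i-W\sum p_i^2\Big)=C\sum_{i<h}p_ip_h(p_i-p_h)(w_i-w_h),\\
(1-cT)s&=\sum_{i<h}(p_i-p_h)\{p_i(1-Tw_i)-p_h(1-Tw_h)\}.
\end{aligned}$$

The first expression is non-negative because $w_i$ increases with $N_i$, and it is positive if $\tau^2>0$. The second is positive because $N_i(1-Tw_i)=\sigma_e^2N_i/(\sigma_e^2+TN_i\tau^2)$ increases strictly with $N_i$. This pairing of terms is the classical proof of Chebyshev's sum inequality, and Matthews uses the same pairing to show that $\beta>1$.

## Appendix B: proof of (7) and (8)

### The ramp

Define $g$ by

$$g_1=1,\qquad g_j=\tfrac12-c\{j-\tfrac12(T+1)\}\quad(2\le j\le S),\qquad g_T=0.$$

Then $\mathbf 1^\top g=T/2$, and the differences $g_\ell-g_{\ell+1}$ are the elements of $P_0$.

For $2\le\ell\le S$ the vectors $x_\ell$ and $x_{\ell-1}$ differ only in position $\ell$, so

$$\|x_\ell-g\|^2-\|x_{\ell-1}-g\|^2=1-2g_\ell=c(2\ell-T-1)=c(y_\ell-y_{\ell-1}).$$

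Thus $\|x_\ell-g\|^2-cy_\ell$ is the same for every sequence. Evaluating it at $\ell=1$ gives

$$\|x_\ell-g\|^2-cy_\ell=\tfrac14(S-1)+\tfrac1{12}c^2S(S-1)(S-2)-\tfrac14c(S-1)^2=\mathscr V_0.\tag{A-3}$$

Write $\delta=\bar x-g$ and recall that $L=cP-Q$. Substituting (A-3) in (A-2) gives

$$\mathcal I(P,Q)=\mathscr V_0+y^\top L-u^\top M^{-1}u,\qquad u=\delta-(z^\top Q)\mathbf 1.\tag{A-4}$$

### The inequality

Let $\pi$ be the $T$-vector with $\pi_2=\dots=\pi_S=c$ and $\pi_1=\pi_T=\frac12\{1-c(S-1)\}$. Then $\pi^\top\mathbf 1=1$ and $\pi_1-c=\frac12(1-cT)$, so

$$\pi^\top M\pi=\|\pi\|^2-W=c+2\pi_1(\pi_1-c)-W=\kappa .$$

As $M$ is positive definite, $\kappa>0$.

Since $\delta_1=\delta_T=0$ and $\mathbf 1^\top\delta=m$,

$$\pi^\top u=cm-z^\top Q=z^\top L.$$

The Cauchy–Schwarz inequality, $(\pi^\top u)^2\le(\pi^\top M\pi)(u^\top M^{-1}u)$, now gives $u^\top M^{-1}u\ge(z^\top L)^2/\kappa$. With (A-4) this proves (7).

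### The case of equality

Put $t=z^\top L/\kappa$. Equality holds if and only if the vector

$$u-tM\pi=\delta-t\pi+(tW-z^\top Q)\mathbf 1$$

is zero. This vector is orthogonal to $\pi$ and $\mathbf 1$ is not, so it is zero exactly when $\delta-t\pi$ is a multiple of $\mathbf 1$. As $\delta_1=\delta_T=0$ and $\pi_1=\pi_T$, that condition is

$$\delta_2=\dots=\delta_S=t(c-\pi_1)=-\tfrac12t(1-cT).$$

The elements of $P-P_0$ are the differences $\delta_\ell-\delta_{\ell+1}$, so this is equivalent to $P-P_0=\frac12t(1-cT)f$, which is (8). $\square$
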